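\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pdet}{\operatorname{pdet}}

\title{Speed Limits at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thermodynamic speed limits for neural networks are derived at vanishing learning rate, whereas networks are often trained at the largest rate that the curvature tolerates. Here we derive a speed limit for the discrete Langevin algorithm at a fixed learning rate $\eta$, with any number of Hessian eigenvalues at the stability threshold $2/\eta$. We consider a smooth loss with a nondegenerate manifold of minima, perturbed by a term of size $\eps\to0$ such as weight decay, at a temperature between some power of $\eps$ and $O(\eps)$. For a warm start, and under a transversality condition at the threshold, we prove that the iterates converge to a dynamics on the linearly stable part of the manifold. At temperature of order $\eps$ the limit is a reversible diffusion, whose explicit free energy contains the learning rate as a logarithmic barrier. At lower temperature it is the constrained gradient flow predicted by the central-flow heuristic. Both limits obey a Wasserstein speed limit. For step-decay schedules, this bounds the number of steps in terms of a distance weighted by sharpness, with no free scale left. The geometric assumptions hold generically for over-parameterized networks with standard smooth activations and square loss. Without noise, the bound can fail.
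\end{abstract}

\section{Introduction}

A diffusion cannot move a distribution quickly without producing entropy \cite{BB,VS}. Seroussi, Alemi, Helias and Ringel \cite{SAHR} used this principle to ask how efficiently neural networks are trained. For gradient flow, their bound says that moving a distance $D$ in weight space while lowering the loss by $\Delta V$ takes time at least $D^2/\Delta V$. They observed that this bound has no absolute scale, since multiplying the loss by a constant makes it as small as one likes. The scale must come from the discreteness of the algorithm, and they left the theory at finite learning rate as an open problem.

The difficulty is that a large learning rate removes the basis of the argument. In practice the top Hessian eigenvalues rise to $2/\eta$ and stay there \cite{EoS}. The weights then oscillate, the loss is no longer monotone, and the noisy algorithm need not satisfy detailed balance. It is not clear that any free energy pays for the motion.

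We show that one does, in the regime where training proceeds slowly along a valley of the loss. The learning rate is fixed. The small parameter is the strength $\eps$ of the force along the valley, and the temperature is at most of order $\eps$ and at least a power of $\eps$. Under assumptions (A1)--(A4) below, we obtain the following.
\begin{itemize}
\item We identify the slow limit of the algorithm, including its behavior at the edge of stability, with no restriction on the multiplicity of the top eigenvalue (Theorem~\ref{thm:limit}). At positive rescaled temperature the limit satisfies detailed balance, and the learning rate multiplies its Gibbs weight by $\det(I-\frac\eta2H)^{1/2}$, where $H$ is the Hessian.
\item We prove a speed limit for this limit, with constant one and with transport restricted to the stable region (Theorem~\ref{thm:speed}).
\item We deduce a lower bound on the number of steps of any step-decay schedule. It is invariant under rescaling the loss, and its constant is optimal (Corollary~\ref{cor:steps}).
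\item We verify the geometric assumptions for smooth networks with generic labels and learning rates (Proposition~\ref{prop:networks}). We also show that the noise cannot be dropped (Proposition~\ref{prop:noiseless}).
\end{itemize}

Several lines of work are close to ours. For $\eta\to0$, limiting diffusions on a manifold of minima were obtained in \cite{Katz,LWA}. For label noise and learning rates bounded away from the threshold, Damian, Ma and Lee \cite{DML} found the regularizer $-\tr\log(I-\frac\eta2H)$. Related entropic forces appear in the valley model of \cite{NTL}. Damian, Nichani and Lee \cite{DNL} identified the self-stabilization mechanism for one unstable eigenvalue. The rigorous limit flows in \cite{ALP,LLA}, for normalized gradient descent and for scale-invariant losses, also assume a simple top eigenvalue. For several eigenvalues, Cohen et al.\ \cite{CF} derived the central flow by informal time averaging and tested it numerically. Our zero-temperature case proves their prediction in the slow-valley limit with a small amount of noise. Recent thermodynamic treatments of training work in continuous time \cite{Oka} or expand in the step size \cite{Ziyin}.

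\section{Speed limits at finite learning rate}

We train weights $\theta\in\R^P$ by
\begin{equation}\label{eq:alg}
\theta_{k+1}=\theta_k-\eta\nabla V(\theta_k)+\sqrt{2\eta\beta^{-1}}\,\xi_k,
\qquad V=\cL+\eps\ell .
\end{equation}
The $\xi_k$ are independent standard Gaussian vectors, independent of $\theta_0$. The main loss $\cL$ creates the valley, and $\ell$ drives the motion along it. For instance, $\ell$ may be weight decay or the loss on a lightly weighted part of the data. We assume:
\begin{description}
\item[(A1) Valley.] The functions $\cL$ and $\ell\ge0$ are smooth. There is a smooth submanifold $\cM\subsetneq\R^P$, closed as a subset and without boundary, on which $\nabla\cL=0$. For $z\in\cM$, the Hessian $H(z)=\nabla^2\cL(z)$ is positive semidefinite with kernel $T_z\cM$.
\end{description}
The \emph{sharpness} $\lambda(z)$ is the largest eigenvalue of $H(z)$. Define the stability matrix and the \emph{stable set} by
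\[
G(z)=I-\tfrac\eta2H(z),\qquad
\Omega=\{z\in\cM:G(z)\succeq0\}=\{z\in\cM:\lambda(z)\le2/\eta\}.
\]
\begin{description}
\item[(A2) Transversality.] For every $z\in\Omega$ there is $e\in T_z\cM$ with $G(z)+DG(z)[e]\succ0$.
\item[(A3) Temperature.] We have $\beta^{-1}=\eps\tau_\eps$, where $\tau_\eps\to\tau\in[0,\infty)$ as $\eps\to0$, and $\tau_\eps\ge\eps^b$ for some fixed $b$.
\end{description}
Condition (A2) is automatic where $\lambda<2/\eta$. At the edge, it says that some direction along the valley lowers all the marginal eigenvalues at once.

\subsection{Free energy and entropy production}

Inside the stable set, a normal mode of curvature $\mu$ equilibrates with variance $\beta^{-1}/[\mu(1-\eta\mu/2)]$. These fluctuations push the weights toward lower curvature. The resulting force is minus the gradient of the last two terms in
\begin{equation}\label{eq:F}
\boxed{F(z)=\ell(z)+\frac\tau2\log\pdet H(z)-\frac\tau2\log\det\Big(I-\frac\eta2H(z)\Big)}
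\end{equation}
where $\pdet$ is the product of the nonzero eigenvalues. For $\tau>0$, let $\pi=Z^{-1}e^{-F/\tau}\mathrm{vol}_{\cM}$ on $\Omega$, with normalization $Z$. Our last assumption concerns the initial state.
\begin{description}
\item[(A4) Warm start.] As $\eps\to0$, the law of $\theta_0$ converges weakly to a law $p_0$ on $\Omega$. If $\tau=0$, then $p_0$ is a point mass. If $\tau>0$, then $0<Z<\infty$ and $p_0$ has a bounded density with respect to $\pi$.
\end{description}

The variance above diverges at the edge, and the barrier in \eqref{eq:F} is too weak to keep the weights away from it. Near a simple edge, the distance to the edge behaves like a Bessel process of dimension $3/2$, which hits zero. The following theorem controls what happens there.

Gradients of functions on $\cM$ are taken along $\cM$. For a symmetric matrix $Q$, the tangent vector $DG(z)^*[Q]$ is defined by $e\cdot DG(z)^*[Q]=\tr(Q\,DG(z)[e])$ for $e\in T_z\cM$.

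\begin{theorem}\label{thm:limit}
Assume (A1)--(A4). As $\eps\to0$, the process $s\mapsto\theta_{\lfloor s/(\eta\eps)\rfloor}$ converges in law, uniformly on bounded intervals, to a continuous process $z_s\in\Omega$.
\begin{enumerate}
\item[(i)] If $\tau>0$, then $z$ is a diffusion that is reversible with respect to $\pi$ and solves
\[
dz=-\nabla F(z)\,ds+\sqrt{2\tau}\,dB^{\cM},
\]
where $B^{\cM}$ is Brownian motion on $\cM$.
\item[(ii)] If $\tau=0$, then $z$ is deterministic and locally Lipschitz. For almost every $s$ there is a matrix $\gamma_s\succeq0$ such that
\[
\dot z=-\nabla\ell(z)+DG(z)^*[\gamma_s],\qquad G(z)\gamma_s=0,\qquad
\frac{d}{ds}\ell(z)=-|\dot z|^2 .
\]
\end{enumerate}
\end{theorem}

The system in (ii) is the semidefinite complementarity problem of \cite{CF}, restricted to $\cM$. Its last identity says that the oscillations at the edge do no net work.

Let $p_s$ be the law of $z_s$. Define its free energy by $\cF(p)=\tau\KL(p\|\pi)-\tau\log Z$ for $\tau>0$, and by $\cF(\delta_z)=\ell(z)$ for $\tau=0$. Write $\Delta\cF=\cF(p_0)-\cF(p_s)$. For $\tau>0$, the entropy produced by the reversible diffusion is $R=\Delta\cF/\tau$. Thus $\eps\Delta\cF$ plays the role of the budget $\beta^{-1}R$ in \cite{SAHR}. It counts only the slow motion. Any entropy produced by the fast oscillations is left out, which makes the bounds below stronger.

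\subsection{Speed limits from constrained transport}

Let $d_\Omega(z,z')$ be the infimal length of a path from $z$ to $z'$ that stays in $\Omega$. Let $\cW_\Omega$ be the corresponding Wasserstein-2 distance. It is at least as large as the Euclidean one.

\begin{theorem}\label{thm:speed}
Under (A1)--(A4), the limit laws satisfy $\cW_\Omega(p_0,p_s)^2\le s\,\Delta\cF$ for every $s$. In terms of the number of steps $K=s/(\eta\eps)$, and provided $\Delta\cF>0$, this reads
\begin{equation}\label{eq:speed}
\boxed{\eta K\ \ge\ \frac{\cW_\Omega(p_0,p_s)^2}{\eps\,\Delta\cF}}
\end{equation}
\end{theorem}

So the learning rate has three effects. It sets the unit of time, it adds the barrier term to the budget, and it excludes the part of the valley where $\lambda>2/\eta$.

\subsubsection{Implications for the number of steps}

The third effect supplies the missing scale. Let $d_\sharp$ be the distance on $\cM$ with line element $\sqrt{\lambda(z)}\,|dz|$, and let $\cW_\sharp$ be its Wasserstein-2 distance. Neither depends on the learning rate.

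\begin{corollary}\label{cor:steps}
Run \eqref{eq:alg} in $J$ stages, with learning rates $\eta_1\ge\dots\ge\eta_J$ and $\lfloor k_j/\eps\rfloor$ steps in stage $j$. Assume (A1), (A3), condition (A2) for each $\eta_j$, and (A4) for $\eta_1$. If $\tau>0$, assume also that $Z$ is finite for each $\eta_j$. Then the law of the final iterate converges to a law $p$, and
\[
\cW_\sharp(p_0,p)^2\le2\Big(\sum_jk_j\Big)\Delta\cF,
\qquad \Delta\cF=\cF_{\eta_1}(p_0)-\cF_{\eta_J}(p).
\]
In terms of $K=\sum_jk_j/\eps$, and provided $\Delta\cF>0$,
\begin{equation}\label{eq:steps}
\boxed{K\ \ge\ \frac{\cW_\sharp(p_0,p)^2}{2\,\eps\,\Delta\cF}}
\end{equation}
The constant $2$ cannot be lowered.
\end{corollary}

For $\tau=0$, the bound is $K\ge d_\sharp^2/(2\Delta V)$, where $\Delta V$ is the drop of $V$ between the endpoints on the valley floor. No learning rate appears in it. Multiplying $V$ by a constant multiplies both $d_\sharp^2$ and $\Delta V$ by that constant, so the bound is unchanged. In particular, it cannot be beaten by choosing a learning rate large enough to drive training along the edge.

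\section{Case studies}

\subsection{Over-parameterized networks with weight decay}

Let $f(\theta)\in\R^n$, with $n<P$, collect the outputs of a network on its training set. Take $\cL=\frac12|f(\theta)-y|^2$ and $\ell=|\theta|^2$. On $\cM=f^{-1}(y)$, the nonzero eigenvalues of $H$ are those of the empirical neural tangent kernel $\Theta=Df\,Df^\top$.

\begin{proposition}\label{prop:networks}
Fix $\tau\ge0$. Let $f$ be smooth and definable in an o-minimal structure. For almost every label vector $y$ with $f^{-1}(y)\ne\emptyset$, condition (A1) holds and (A2) holds for all but finitely many $\eta$. If $\tau>0$, then also $Z<\infty$ for every $\eta$.
\end{proposition}

This covers networks of any depth built from affine maps, tanh, softplus, GELU and softmax. The kernel is free to change during training. The scaling $\eps=\beta^{-1}$, for which $\tau=1$, is the usual Bayesian one. The equilibrium of the slow dynamics is then
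\[
\pi(dz)\ \propto\ \underbrace{e^{-|z|^2}\det\Theta(z)^{-1/2}\,\mathrm{vol}_{\cM}(dz)}_{\text{prior conditioned on }f=y}
\ \times\ \det\Big(I-\frac\eta2\Theta(z)\Big)^{1/2}\,\mathbf 1\{\Theta(z)\prec 2/\eta\}.
\]
When the kernel is constant and below the threshold, the second factor is constant and the learning rate introduces no bias. A bias appears when the kernel spectrum varies along the valley.

For the smallest example, take $f=ab$ and $y=1$, with any $\eta<1$. Write $a=e^u$ and $b=e^{-u}$ on one branch of the valley. Then $\lambda=2\cosh2u$ and $|dz|=\sqrt\lambda\,|du|$. The equilibrium density of $u$ is proportional to $e^{-\ell/\tau}(1-\eta\cosh2u)_+^{1/2}$. The distance $d_\sharp$ is half the change in the layer imbalance $a^2-b^2$. For $\tau=0$, changing the imbalance by $\delta$ therefore takes at least $\delta^2/(8\Delta V)$ steps.

\subsection{Noiseless gradient descent}

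Assumption (A3) allows very weak noise, but some noise is needed.

\begin{proposition}\label{prop:noiseless}
There are $\cL$ and $\ell$ on $\R^2$ satisfying (A1) and (A2) with $\eta=1$, and initial points converging to a point of $\Omega$, with the following property. For $\beta^{-1}=0$ and all small $\eps$, there are indices $k=O(1/\eps)$ and $k<l\le k+O(\log(1/\eps))$ such that $|\theta_l-\theta_k|\ge1/8$ and $V(\theta_l)>V(\theta_k)$.
\end{proposition}

The weights thus travel a distance of order one in vanishing slow time, with a negative budget. The mechanism is a delayed bifurcation \cite{Baesens} followed by a catapult \cite{Catapult}. During the stable phase the oscillating mode becomes exponentially small, so the weights travel far past the edge before it recovers. Noise of any polynomial size erases this memory.

\section{Discussion}

In a slowly descending valley, training at finite learning rate has the same thermodynamic structure as its continuous-time idealization. There is a free energy, it decreases, and its decrease bounds the distance travelled. The edge of stability acts as a wall that does no work, and the position of this wall converts a bound on time into a bound on steps.

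The results are asymptotic in $\eps$ for a fixed network, and we prove no rate of convergence. They do not cover the initial descent to the valley, nonsmooth activations such as ReLU, or minibatch noise, whose anisotropy may break detailed balance. They also exclude increasing schedules. Raising $\eta$ raises $F$ and moves the wall inward, so learning-rate warm-up can do work on the weights. Quantifying this work is a natural next question.

\appendix

\section{Confinement to the stable set}\label{app:confine}

We first show that the iterates stay near $\Omega$. A Lyapunov function bounds the total energy of the oscillations, which forces quiet periods. Noise then rules out a quiet period at an unstable point.

Fix a slow time horizon $\bar s$ and a radius $\rho$. Constants $c,C,C_i$ and the $O(\cdot)$ notation may depend on these and on the data in (A1)--(A3). They do not depend on $\eps$ or on the parameter $\kappa$ below. All estimates are on the ball of radius $\rho+2$.

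Near $\cM$, write $\theta=z+x$, where $z=\Pi(\theta)$ is the nearest point of $\cM$ and $x$ is normal at $z$. Let $\sT(z)$ and $\sN(z)$ be the tangent and normal projections, so that $D\Pi=\sT$ on $\cM$. Let $H^+$ be the pseudoinverse of $H$, which is smooth on $\cM$. Put $A=I-\eta H=2G-I$. For $z,p\in\cM$ we have $|\sN(z)(z-p)|\le C|z-p|^2$. Hence, for $Q\succeq0$,
\begin{equation}\label{eq:chord}
(z-p)\cdot DG(z)^*[Q]=\tr\big[(G(z)-G(p))Q\big]+O(|z-p|^2\tr Q).
\end{equation}

Set $h=\eta\eps$ and $\Psi(\theta)=\theta-\eta\nabla\cL(\theta)$. Realize the noise through the increments $\Delta B_k=B_{(k+1)h}-B_{kh}$ of a Brownian motion in $\R^P$. Then \eqref{eq:alg} becomes
\[
\theta_{k+1}=\Psi(\theta_k)+w_k,\qquad w_k=-h\nabla_\theta\ell(\theta_k)+\sqrt{2\tau_\eps}\,\Delta B_k .
\]
In Appendices~\ref{app:confine} and~\ref{app:conv}, $z_k$ and $x_k$ denote the components of $\theta_k$. Let $k_\rho$ be the first $k$ with $|\theta_k|\ge\rho$. With probability tending to one, $|w_k|\le\eps^{1/3}$ for all $k<k_\rho$ with $k\le2\bar s/h$.

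\subsection{A Lyapunov function for the oscillations}

Write $\Psi(z+x)=z^++x^+$. By Taylor expansion,
\[
\Psi(z+x)=z+Ax-\tfrac\eta2\nabla^3\cL(z)(x,x)+O(|x|^3).
\]
For a small normal vector $\nu$ we have $\Pi(z+\nu)=z$ and $D\Pi(z+\nu)=\sT(z)+O(|\nu|)$. Therefore
\begin{equation}\label{eq:step}
z^+=z+DG(z)^*[xx^\top]+O(|x|^3),\qquad x^+=Ax+q_z(x)+O(|x|^3),
\end{equation}
where $q_z(x)=-\frac\eta2\sN\nabla^3\cL(z)(x,x)$.

\begin{lemma}\label{lem:lyap}
There are $r_0>0$ and a smooth function $E$ with the following property. For $p\in\Omega$ with $|p|\le\rho+1$, let $\Phi_p(\theta)=\frac12|z-p|^2+E(\theta)$. Whenever $|\theta-p|\le r_0$,
\begin{gather}
c|\theta-p|^2\le\Phi_p(\theta)\le C|\theta-p|^2,\label{eq:equiv}\\
\Phi_p(\Psi\theta)-\Phi_p(\theta)\le-x^\top G(p)\,x+C|\theta-p|^2|x|^2.\label{eq:lyap}
\end{gather}
\end{lemma}

\begin{proof}
Start with $E_0=\frac1{2\eta}x^\top H(z)^+x$. On the normal space, $AH^+A-H^+=-2\eta G$. By \eqref{eq:step},
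\[
E_0(\Psi\theta)-E_0(\theta)=-x^\top G(z)x+c_z(x)+O(|x|^4),
\]
where $c_z$ is a cubic form on the normal space, smooth in $z$.

We remove $c_z$ by a normal form. The map $Y\mapsto Y\circ A-Y$ on cubic forms has eigenvalues $a_ia_ja_k-1$, where the $a_i$ are the normal eigenvalues of $A$. For $z\in\Omega$ these lie in $[-1,1)$. A product of three such numbers is never $1$: each factor would have modulus one, and the product would then be $-1$. So the map is invertible near $\Omega$, and we can solve $Y_z\circ A-Y_z=-c_z$ smoothly. With $E=E_0+Y_z(x)$,
\[
E(\Psi\theta)-E(\theta)=-x^\top G(z)x+O(|x|^4).
\]
By \eqref{eq:chord} and \eqref{eq:step},
\[
\tfrac12|z^+-p|^2-\tfrac12|z-p|^2=x^\top(G(z)-G(p))x+O(|\theta-p|^2|x|^2).
\]
Adding the last two displays gives \eqref{eq:lyap}. Finally, $E$ is comparable to $|x|^2$, and $|z-p|^2+|x|^2$ is comparable to $|\theta-p|^2$. This gives \eqref{eq:equiv}.
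\end{proof}

We cut off $\Pi$ and $E$ away from the region of interest, so that they are globally smooth with bounded derivatives. Define
\[
\cN_\kappa=\{\theta:\ |\theta|\le\rho,\ \dist(\theta,\cM)\le\kappa,\ G(z)\succeq-\kappa I\}.
\]

\begin{lemma}\label{lem:trap}
There are $\kappa_0,C_1,C_2>0$ such that the following holds for each $\kappa\le\kappa_0$ and all small $\eps$. If $\theta_k\in\cN_\kappa$, there is $p\in\Omega$, a measurable function of $\theta_k$, with this property. Put $\delta_j=\Phi_p(\theta_{j+1})-\Phi_p(\Psi\theta_j)$. Suppose that $|w_j|\le\eps^{1/3}$ and $\sum_{i=k}^{j}\delta_i\le C_1\kappa^2$ for $k\le j<l$. Then
\[
\max_{k\le j\le l}|\theta_j-p|\le C_2\kappa,\qquad \sum_{j=k}^{l-1}|x_j|^2\le4C_1\kappa .
\]
\end{lemma}

\begin{proof}
By (A2), continuity and compactness, there are $c>0$ and a measurable choice of bounded tangent vectors $e(z)$ such that
\begin{equation}\label{eq:slater}
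G(z)+DG(z)[e(z)]\succeq cI
\end{equation}
for all $z\in\cM$ in our ball with $G(z)\succeq-\kappa_0I$. Take $p=\Pi(z_k+t\,e(z_k))$ with $t=3\kappa/c$. Then, for small $\kappa_0$,
\[
G(p)=(1-t)G(z_k)+t\big(G(z_k)+DG(z_k)[e]\big)+O(t^2)\succeq\kappa I .
\]
Also $|\theta_k-p|\le C\kappa$, so $\Phi_p(\theta_k)\le C_1\kappa^2$ for a suitable $C_1$.

By \eqref{eq:equiv}, the set $\mathcal U=\{|\theta-p|\le r_0,\ \Phi_p\le2C_1\kappa^2\}$ lies within $C_2\kappa$ of $p$. For small $\kappa_0$, \eqref{eq:lyap} gives
\[
\Phi_p(\Psi\theta)\le\Phi_p(\theta)-\tfrac\kappa2|x|^2\qquad\text{on }\mathcal U .
\]
One step from $\mathcal U$ cannot leave the ball of radius $r_0$, because $\Psi$ is Lipschitz near $p$ and fixes $p$. By induction, $\theta_j\in\mathcal U$ for $k\le j\le l$, and
\[
\Phi_p(\theta_j)+\tfrac\kappa2\sum_{i=k}^{j-1}|x_i|^2\le2C_1\kappa^2 .\qedhere
\]
\end{proof}

\subsection{Escape from unstable points}

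Let $\Lambda=\lceil\log(1/\eps)\rceil$ and $r=\Lambda^{-3}$. The next lemma adapts the coupling argument of \cite{Jin} from saddle points to the flip instability.

\begin{lemma}\label{lem:escape}
Fix $\kappa>0$. Condition on the process up to step $k$, and suppose that $z_k\in\cM$, $|z_k|\le\rho+1$, and $G(z_k)$ has an eigenvalue below $-\kappa$. For small $\eps$, the probability that $\theta_{k+1},\dots,\theta_{k+\Lambda^2-1}$ all lie within $r$ of $z_k$ is at most $\eps^3$.
\end{lemma}

\begin{proof}
The matrix $A=A(z_k)$ has a unit eigenvector $v$ with eigenvalue $-\|A\|$, and $\|A\|\ge1+2\kappa$. Fix all the noise except the component along $v$ at step $k$. Take two values of this component for which the iterates stay in the ball.

The difference of the two trajectories equals $\delta v$ at step $k+1$, for some scalar $\delta$. It is then multiplied by $m=\Lambda^2-2$ matrices of the form $A+O(r)$, by the mean value theorem on the ball. Their product differs from $A^m$ by at most
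\[
(\|A\|+Cr)^m-\|A\|^m\le\tfrac12\|A\|^m,
\]
since $mr\to0$. The final difference is at most $2r$, so $|\delta|\le4r(1+2\kappa)^{-m}$.

Thus the admissible values lie in an interval shorter than any power of $\eps$. The noise component is Gaussian with variance $2h\tau_\eps\ge2\eta\eps^{b+1}$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:confine}
The maximum of $\dist(\theta_k,\Omega)$ over $k\le\min(k_\rho,\lceil\bar s/h\rceil)$ tends to zero in probability.
\end{proposition}

\begin{proof}
Fix $\kapp a\le\kappa_0$. With probability tending to one, three things hold. First, either $k_\rho=0$ or $\theta_0\in\cN_\kappa$, by (A4). Second, the bound $|w_k|\le\eps^{1/3}$ stated above holds. Third, the event in Lemma~\ref{lem:escape} occurs for no $k\le2\bar s/h$, by a union bound. We work on this event.

Suppose that $\theta_k\in\cN_\kappa$, and consider the next $\Lambda^{10}$ steps, stopping at $k_\rho$ if it comes first. Each $|\delta_j|$ is $O(\eps^{1/3})$, so Lemma~\ref{lem:trap} applies. These iterates stay within $C_2\kappa$ of $\Omega$, and $\sum|x_j|^2\le4C_1\kappa$.

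If $k_\rho$ is not reached, divide the steps into $\Lambda^8$ blocks of length $\Lambda^2$. Some block other than the first has $\sum|x_j|^2\le C\Lambda^{-8}$. Let $j_0$ be its first index. By \eqref{eq:step}, $|z_{j+1}-z_j|\le C(|x_j|^2+|w_j|)$. So throughout this block,
\[
|\theta_j-z_{j_0}|\le C(\Lambda^{-4}+\Lambda^2\eps^{1/3})\le r .
\]
Since the event in Lemma~\ref{lem:escape} does not occur, $G(z_{j_0})\succeq-\kappa I$. Also $|x_{j_0}|\le C\Lambda^{-4}\le\kappa$. Hence $\theta_{j_0}\in\cN_\kappa$, and we can restart from $j_0>k$.

The distance to $\Omega$ therefore never exceeds $C_2\kappa$, and $\kappa$ was arbitrary.
\end{proof}

\section{The limiting equation}\label{app:limit}

Put $U=\ell+\frac\tau2\log\pdet H$, which is smooth on $\cM$. Let $\mathbf m$ be the Laplace--Beltrami operator applied to the coordinate functions of $\cM$. It equals the Euclidean Laplacian of $\Pi$ on $\cM$. We consider
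\begin{equation}\label{eq:limit}
\begin{aligned}
dz&=(-\nabla U+\tau\mathbf m)\,ds+DG(z)^*[d\Gamma]+\sqrt{2\tau}\,\sT(z)\,dB,\\
G(z)\,d\Gamma&=\tfrac\tau2I\,ds .
\end{aligned}
\end{equation}
A solution is a continuous adapted pair $(z,\Gamma)$ with $z_s\in\Omega$ and $\Gamma_0=0$, such that the increments of $\Gamma$ are positive semidefinite. The measure $d\Gamma$ is allowed to have a singular part.

\subsection{Uniqueness}

The argument is the monotonicity method for multivalued equations \cite{Cepa}.

\begin{lemma}\label{lem:unique}
Let $(z,\Gamma)$ and $(z',\Gamma')$ solve \eqref{eq:limit} up to a stopping time, with the same Brownian motion and with $z_0=z_0'$. Then $z=z'$ up to that time.
\end{lemma}

\begin{proof}
Stop when either solution leaves a large ball. Write $G=G(z)$ and $G'=G(z')$. We claim that
\begin{equation}\label{eq:mono}
\tr[(G-G')(d\Gamma-d\Gamma')]=\tau P\,ds-\tr(G'\,d\Gamma)-\tr(G\,d\Gamma')\le0 .
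\end{equation}
For $\tau=0$ this holds because all the matrices are positive semidefinite. For $\tau>0$, the second line of \eqref{eq:limit} shows that $G$ is invertible for almost every $s$, and that the absolutely continuous part of $d\Gamma$ is $\frac\tau2G^{-1}ds$. The same holds for $\Gamma'$. Then \eqref{eq:mono} follows from $\tr(G'G^{-1})+\tr(GG'^{-1})\ge2P$.

The remaining coefficients in \eqref{eq:limit} are Lipschitz. Put $\alpha_s=s+\tr\Gamma_s+\tr\Gamma'_s$. It\^o's formula, \eqref{eq:chord} and \eqref{eq:mono} give
\[
d|z-z'|^2\le C|z-z'|^2\,d\alpha+d(\text{local martingale}).
\]
So $e^{-C\alpha}|z-z'|^2$ is a nonnegative local supermartingale starting at zero. It therefore vanishes.
\end{proof}

\subsection{Zero temperature}

\begin{lemma}\label{lem:zero}
For $\tau=0$, any solution on an interval $[0,\zeta]$ is Lipschitz and satisfies the identities in Theorem~\ref{thm:limit}(ii). In particular, $|z_s-z_0|^2\le s\,\ell(z_0)$.
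\end{lemma}

\begin{proof}
Fix $t$ and put $\omega_s=|z_s-z_t|$ for $s\ge t$. We have $G(z_s)\,d\Gamma_s=0$ and $G(z_t)\succeq0$. So \eqref{eq:chord} gives
\[
d(\omega^2)\le C\omega\,ds+C\omega^2\,d\tr\Gamma .
\]
By Gronwall's inequality, $\omega_s\le C(s-t)e^{C\tr\Gamma_\zeta}$. Thus $z$ is Lipschitz.

Let $\gamma_s$ be the density of the absolutely continuous part of $d\Gamma$. Then $\dot z=-\nabla\ell+DG^*[\gamma_s]$ and $G(z_s)\gamma_s=0$ almost everywhere. For such $s$, the function $t\mapsto\tr(\gamma_sG(z_t))$ is nonnegative and vanishes at $t=s$. Its derivative there is zero, which says that $\dot z\cdot DG^*[\gamma_s]=0$. Hence $|\dot z|^2=-\nabla\ell\cdot\dot z$. The last claim follows from Cauchy--Schwarz and $\ell\ge0$.
\end{proof}

\subsection{Positive temperature}

\begin{lemma}\label{lem:dirichlet}
Let $\tau>0$ and $0<Z<\infty$. The form $\cE(u,u)=\tau\int|\nabla u|^2d\pi$, defined on restrictions to $\Omega$ of functions in $C_c^\infty(\cM)$, generates a conservative $\pi$-symmetric diffusion. Started from $p_0$, this diffusion solves \eqref{eq:limit} with $\Gamma_s=\frac\tau2\int_0^sG(z_t)^{-1}dt$.
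\end{lemma}

\begin{proof}
We first show that $\tr G^{-1}$ is locally $\pi$-integrable. Let $g$ be the smallest eigenvalue of $G$. On $\Omega$ all eigenvalues lie in $[0,1]$, so
\[
\sqrt{\det G}\,\tr G^{-1}\le Pg^{-1/2}.
\]
Near a point with $g=0$, condition (A2) gives a smooth nonvanishing vector field satisfying \eqref{eq:slater}. Along its flow lines, $\dot g\ge c-g\ge c/2$ almost everywhere. By Fubini's theorem in a flow box, $g^{-1/2}$ is locally integrable on $\{g>0\}$. This proves the claim. It also shows that $\{g>0\}$ is dense in $\Omega$.

The density of $\pi$ is smooth and positive on $\{g>0\}$, so $\cE$ is closable. Its closure is a regular, strongly local Dirichlet form on $L^2(\Omega,\pi)$. Such a form generates a symmetric diffusion \cite[Theorem 7.2.2]{FOT}, with semigroup $P_s$. Cutoff functions on growing balls tend to one and have energy tending to zero. So the diffusion is recurrent, and hence conservative \cite[Section 1.6]{FOT}.

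Extend the density $\varpi$ of $\pi$ by zero to $\cM$. The extension is continuous. Since $|\nabla F|\le C(1+\tr G^{-1})$ locally, the locally Lipschitz functions $(\varpi-t)_+$ converge in $W^{1,1}_{\rm loc}$ as $t\downarrow0$. So $\varpi\in W^{1,1}_{\rm loc}(\cM)$, and integration by parts has no boundary term. For $\phi,u\in C_c^\infty(\cM)$,
\[
\cE(\phi,u)=-\int u\,\mathcal A\phi\,d\pi,\qquad
\mathcal A\phi=\tau\Delta_{\cM}\phi-\nabla F\cdot\nabla\phi\in L^1(\pi).
\]
By bounded approximation, this extends to all bounded $u$ in the form domain. Taking $u=P_t\psi$ with $\psi$ bounded gives
\[
P_s\phi-\phi=\int_0^sP_t\mathcal A\phi\,dt .
\]
Hence $\phi(z_s)-\int_0^s\mathcal A\phi(z_t)\,dt$ is a martingale when the diffusion starts from $\pi$. The same is true from $p_0$, whose density is bounded.

Apply this to localized coordinate functions and their products. It shows that $z$ has drift $-\nabla F+\tau\mathbf m$ and covariation $2\tau\sT\,ds$. On an extended probability space, its martingale part is therefore $\sqrt{2\tau}\int\sT\,dB$ for a Brownian motion $B$ in $\R^P$. The process $\Gamma$ is finite by the local integrability of $\tr G^{-1}$. Since $DG^*[G^{-1}]=\nabla\log\det G$, we obtain \eqref{eq:limit}.
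\end{proof}

\section{Convergence of the iterates}\label{app:conv}

By Proposition~\ref{prop:confine}, we can choose $\kappa_\eps\to0$ such that the distance to $\Omega$ stays below $\kappa_\eps$ with probability tending to one. Let $k_*$ be the first $k$ with $|\theta_k|\ge\rho$, $\dist(\theta_k,\Omega)>\kappa_\eps$ or $kh\ge\bar s$. Put $k(s)=\min(\lfloor s/h\rfloor,k_*)$, and define
\[
\theta^\eps_s=\theta_{k(s)},\qquad \Sigma^\eps_s=\sum_{k<k(s)}x_kx_k^\top,\qquad \zeta^\eps=\min(hk_*,\bar s).
\]

\begin{lemma}\label{lem:tight}
The family $(\theta^\eps,\Sigma^\eps,B,\zeta^\eps)$ is tight, and its limit points $(z,\Sigma,B,\zeta)$ have continuous paths. For each limit point, $z$ solves \eqref{eq:limit} on $[0,\zeta]$ with a suitable $\Gamma$. Moreover, $|z_\zeta|\ge\rho$ if $\zeta<\bar s$.
\end{lemma}

\begin{proof}
\emph{Tightness of $\Sigma^\eps$.} Fix a small $\kappa$ and divide $[0,\bar s]$ into intervals of length $\kappa^9$. For small $\eps$, an interval that begins before $k_*$ begins in $\cN_\kappa$. Choose $p$ there as in Lemma~\ref{lem:trap}. Taylor expansion gives
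\[
\delta_j=\sqrt{2\tau_\eps}\,\nabla\Phi_p(\Psi\theta_j)\cdot\Delta B_j+O(h+|\Delta B_j|^2).
\]
With probability tending to one, the error terms sum to $O(\kappa^9)$ on every interval. The first terms form a martingale whose maximum over the interval has fourth moment $O(\kappa^{18})$. So it exceeds $C_1\kappa^2/2$ with probability $O(\kappa^{10})$.

There are $O(\kappa^{-9})$ intervals. By Lemma~\ref{lem:trap}, with probability at least $1-C\kappa-o(1)$, the increment of $\tr\Sigma^\eps$ on every interval is at most $4C_1\kappa$. Since $\Sigma^\eps$ has positive semidefinite increments, it is tight with continuous limit points.

\emph{The tangential equation.} Expand $z_{k+1}=\Pi(\Psi\theta_k+w_k)$ to second order in $w_k$. Use \eqref{eq:step} and $\Psi\theta_k=z_k+O(|x_k|)$. For $k<k_*$ this gives
\begin{equation}\label{eq:tang}
z_{k+1}-z_k=DG^*[x_kx_k^\top]+h(-\nabla\ell+\tau_\eps\mathbf m)+\sqrt{2\tau_\eps}\,\sT\Delta B_k+\mathrm{rem}_k,
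\end{equation}
with all coefficients evaluated at $z_k$.

\emph{The normal equation.} In the same way,
\[
x_{k+1}=Ax_k+\sqrt{2\tau_\eps}\,\sN\Delta B_k+O(|x_k|^2+h+|\Delta B_k|^2),
\]
and therefore
\begin{equation}\label{eq:normal}
x_{k+1}x_{k+1}^\top-Ax_kx_k^\top A=2\tau_\eps h\,\sN+\mathrm{rem}_k' .
\end{equation}

\emph{The remainders.} Each remainder is the sum of two parts. One is a martingale increment with conditional variance $O(h|x_k|^2+h^2)$. These variances sum to $O(\kappa_\eps^2+h)$. The other part is
\[
O\big((|x_k|+|w_k|+h)(|x_k|^2+h+|\Delta B_k|^2)\big).
\]
The first factor tends to zero uniformly in probability, and the sum of the second factors is tight. So the partial sums of both remainders tend to zero uniformly in probability.

\emph{Passing to the limit.} The partial sums of each term in \eqref{eq:tang} are tight with continuous limit points. Hence so is $\theta^\eps$. Take a convergent subsequence. The limit $z$ lies in $\Omega$, and $|z_\zeta|\ge\rho$ if $\zeta<\bar s$.

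Future increments of $B$ are independent of the past of the prelimit processes. So $B$ is a Brownian motion in the filtration generated by the limit, and $\zeta$ is a stopping time. Sums against $x_kx_k^\top$ converge to Stieltjes integrals against $d\Sigma$. The sums against $\Delta B_k$ converge to the stochastic integral, because the integrators are martingales with bounded expected quadratic variation \cite[Theorem 2.2]{KP}. In \eqref{eq:normal}, the boundary terms $x_kx_k^\top$ left by shifting the index tend to zero. On $[0,\zeta]$ we obtain
\begin{gather}
dz=(-\nabla\ell+\tau\mathbf m)\,ds+DG^*[d\Sigma]+\sqrt{2\tau}\,\sT\,dB,\label{eq:z}\\
d\Sigma-A\,d\Sigma\,A=2\tau\sN\,ds,\qquad \sT\,d\Sigma=0.\label{eq:Sigma}
\end{gather}

\emph{Solving \eqref{eq:Sigma}.} Take densities with respect to $ds+d\tr\Sigma$, writing $\sigma$ for that of $d\Sigma$ and $\chi$ for that of $ds$. In an eigenbasis of $A$ on the normal space,
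\[
(1-a_ia_j)\sigma_{ij}=2\tau\chi\,\delta_{ij}.
\]
All $a_i$ lie in $[-1,1)$. So an off-diagonal entry can be nonzero only if $a_i=a_j=-1$. Hence $\sigma$ commutes with $A$. Since $I-A^2=2\eta HG$, it follows that $G\,d\Sigma=\frac\tau\eta H^+ds$. Define
\[
d\Gamma=d\Sigma-\tfrac\tau\eta H^+ds+\tfrac\tau2\sT\,ds .
\]
Using $H^+-GH^+=\frac\eta2\sN$ and $G\sT=\sT$, we find $G\,d\Gamma=\frac\tau2I\,ds$. The density of $d\Gamma$ is $\frac\tau2\chi G^{-1}$ where $\tau\chi>0$, and $\sigma$ elsewhere. So it is positive semidefinite.

Differentiating $H\sT=0$ along $\cM$ gives $DG^*[\sT]=0$. Also $DG^*[H^+]=-\frac\eta2\nabla\log\pdet H$. These two identities turn \eqref{eq:z} into \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\tau=0$, and take $\rho>|z_0|+\sqrt{\bar s\,\ell(z_0)}$. By Lemmas~\ref{lem:zero} and~\ref{lem:tight}, every limit point stays strictly inside the ball of radius $\rho$. So $\zeta=\bar s$. By Lemma~\ref{lem:unique}, all limit points are the same deterministic path. This proves (ii).

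Let $\tau>0$. Take the solution $(z^*,\Gamma^*,B)$ given by Lemma~\ref{lem:dirichlet}. By (A4), we can realize $\theta_0$ independently of $B$ in such a way that $\theta_0\to z_0^*$ in probability. Drive \eqref{eq:alg} by this same $B$, and include $(z^*,\Gamma^*)$ in the tight family of Lemma~\ref{lem:tight}.

In any joint limit, $z$ and $z^*$ solve \eqref{eq:limit} with the same initial point and the same Brownian motion. By Lemma~\ref{lem:unique}, they agree on $[0,\zeta]$. On the event $\sup_{s\le\bar s}|z^*_s|<\rho$, this forces $\zeta=\bar s$. Hence, for every $\delta>0$,
\[
\limsup_{\eps\to0}\Pr\Big(\sup_{s\le\bar s}|\theta_{\lfloor s/h\rfloor}-z^*_s|>\delta\Big)
\le\Pr\Big(\sup_{s\le\bar s}|z^*_s|\ge\rho\Big).
\]
The right side tends to zero as $\rho\to\infty$, because $z^*$ is conservative. This proves (i).
\end{proof}

\section{Derivation of the speed limits}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
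We construct a random absolutely continuous path $X$ in $\Omega$, with marginals $p_t$, such that
\begin{equation}\label{eq:action}
\mathbb E\int_0^s|\dot X_t|^2\,dt=\Delta\cF .
\end{equation}
The theorem then follows from $d_\Omega(X_0,X_s)^2\le s\int_0^s|\dot X_t|^2dt$. For $\tau=0$, take $X=z$ and use Lemma~\ref{lem:zero}.

For $\tau>0$, symmetry gives $p_t=u_t\pi$ with $u_t=P_tu_0$, which is bounded. For $\delta>0$, the chain rule in the form domain gives
\[
\frac d{dt}\int(u_t+\delta)\log(u_t+\delta)\,d\pi=-\tau\int\frac{|\nabla u_t|^2}{u_t+\delta}\,d\pi .
\]
Integrate in time and let $\delta\downarrow0$. With $v_t=-\tau\nabla u_t/u_t$, we obtain
\[
\int_0^s\!\int|v_t|^2\,dp_t\,dt=\Delta\cF .
\]
For $\phi\in C_c^\infty(\R^P)$,
\[
\frac d{dt}\int\phi\,dp_t=-\cE(\phi,u_t)=\int\nabla\phi\cdot v_t\,dp_t .
\]
So $(p_t,v_t)$ solves the continuity equation in $\R^P$ with finite action. By the superposition principle \cite[Theorem 8.2.1]{AGS}, any narrowly continuous such solution is the family of marginals of a random absolutely continuous path with $\dot X_t=v_t(X_t)$. This path lies in $\Omega$ at all rational times. Since $\Omega$ is closed, it lies there at all times. This proves \eqref{eq:action}.
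\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
Lowering $\eta$ enlarges $\Omega$ and lowers $F$ pointwise. So the limit law at the end of one stage satisfies (A4) for the next stage, and its free energy does not increase at the switch. Theorem~\ref{thm:limit} therefore applies to each stage in turn. Let $p^{(j)}$ be the limit law after stage $j$, and let $\Delta_j$ be the free energy lost during that stage. Then $\sum_j\Delta_j\le\Delta\cF$.

Stage $j$ lasts for slow time $\eta_jk_j$, and $\lambda\le2/\eta_j$ on its stable set. By Theorem~\ref{thm:speed},
\[
\cW_\sharp(p^{(j-1)},p^{(j)})^2\le\frac2{\eta_j}\,\eta_jk_j\,\Delta_j=2k_j\Delta_j .
\]
The triangle inequality and Cauchy--Schwarz give the bound.

For optimality, take $\tau=0$ and $\cL(u,x)=\lambda x^2/2$ with constant $\lambda$. Let $\ell$ be affine in $u$ along the path travelled. Then $d_\sharp^2=\lambda\eta_1k_1\Delta\cF$, and we may let $\eta_1\uparrow2/\lambda$.
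\end{proof}

\section{Derivations for the case studies}

\begin{proof}[Proof of Proposition~\ref{prop:networks}]
By Sard's theorem, almost every $y$ is a regular value of $f$. For such $y$, (A1) holds with $H=Df^\top Df$. For $\tau>0$, the coarea formula gives
\[
\int dy\int_{f^{-1}(y)}e^{-|z|^2/\tau}\det\Theta^{-1/2}\,d\mathrm{vol}\le\int_{\R^P}e^{-|\theta|^2/\tau}d\theta<\infty .
\]
Since $\det G\le1$ on $\Omega$, this shows that $Z<\infty$ for almost every $y$ and all $\eta$.

Suppose (A2) fails at $z$. Then the affine space $G(z)+DG(z)[T_z\cM]$ misses the open cone of positive definite matrices. By separation, there is $Q\succeq0$ with $\tr Q=1$, $DG(z)^*[Q]=0$ and $\tr(QG(z))=0$. So $\lambda(z)=2/\eta$, and $z$ belongs to the set
\[
\mathcal C=\{z\in\cM:\ \exists Q\succeq0,\ \tr Q=1,\ \tr(QH(z))=\lambda(z),\ DH(z)^*[Q]=0\}.
\]
This set is definable and does not depend on $\eta$. It has finitely many components, and each is connected by piecewise $C^1$ definable paths \cite{vdD}.

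Let $z(t)$ be such a path, and let $Q$ be a witness at $z(t_0)$. The function $\lambda(z(t))-\tr(QH(z(t)))$ is nonnegative and vanishes at $t_0$. At points of differentiability, it follows that $\dot\lambda=\tr(Q\,DH[\dot z])=0$. So $\lambda$ is constant on each component of $\mathcal C$, and (A2) fails for only finitely many $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noiseless}]
Write $\theta=(u,x)$ and take $\cL=\frac12\mu(u)x^2$. Here $\mu$ is smooth, positive and increasing, with $\mu=2+u$ for $|u|\le\frac12$. Let $\ell=\ell(u)\ge0$ be smooth and nonincreasing, with $\ell=1-u$ for $|u|\le\frac12$. For $\eta=1$, the stable set is $\{x=0,\ u\le0\}$, and (A1) and (A2) hold. While $|u_j|\le\frac12$, gradient descent reads
\[
x_{j+1}=-(1+u_j)x_j,\qquad u_{j+1}=u_j+\eps-x_j^2/2 .
\]

Start at $(-\frac14,\eps)$, and let $k$ be the first index with $|x_k|>\eps$. Until then, $u$ advances by $\eps+O(\eps^2)$ per step, and
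\[
\log|x_j/\eps|=\sum_{i<j}\log(1+u_i).
\]
Comparison with the integral gives $k=O(1/\eps)$ and $u_k\to u_*$. Here $u_*\in(\frac14,\frac13)$ is the positive root of $\int_{-1/4}^{u_*}\log(1+u)\,du=0$.

After step $k$, the amplitude $|x|$ grows by a factor of at least $\frac98$ per step while $u\ge\frac18$. Once $|x|\ge1$, a single step lowers $u$ by at least $\frac12-\eps$. Hence $u_l<\frac18$ for some $l\le k+O(\log(1/\eps))$, and $u$ stays below $\frac12$ in the meantime. For small $\eps$ we conclude that $|\theta_l-\theta_k|\ge\frac18$ and
\[
V(\theta_k)=\eps(1-u_k)+O(\eps^2)<\tfrac34\eps<\tfrac78\eps\le V(\theta_l).\qedhere
\]
\end{proof}

\end{document}
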